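\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\En}{\mathcal E}
\newcommand{\II}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}

\title{\textbf{Repeated Balls-into-Bins with Linearly Many Balls Stabilizes at Logarithmic Load on Every Connected Regular Graph}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the repeated balls-into-bins process on a graph, every non-empty vertex sends one ball to a random neighbour in each round. Becchetti et al.\ proved a logarithmic bound on the maximum load for the complete graph and conjectured one for all regular graphs.

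We prove the conjectured bound after an initial convergence phase. Fix $\rho\ge1$ and place at most $\rho n$ balls arbitrarily on a connected regular graph with $n$ vertices and maximum hitting time $H$. After $H\log^{15}n$ rounds, the maximum load stays $O(\rho\log n)$ over any period of polynomial length, with high probability. No assumption is made on degree, expansion or symmetry.
\end{abstract}

\section{Introduction}

Consider $m$ balls in $n$ bins, which are the vertices of a connected regular graph. In every round, each non-empty bin releases one ball to a uniformly random neighbour. The balls thus perform random walks that delay one another, and the \emph{maximum load} measures the congestion.

For the complete graph with loops and $m=n$, Becchetti, Clementi, Natale, Pasquale and Posta~\cite{BCNPP} showed that the process is self-stabilizing. From any configuration it reaches maximum load $O(\log n)$ in $O(n)$ rounds, and it keeps such a load for polynomially many rounds, with high probability (w.h.p.). They conjectured that the load stays logarithmic for a long period on every regular graph. Their proof counts the empty bins. On a general graph one must also know where these bins are, and rule out that balls slowly gather in some region.

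\medskip\noindent\textbf{Our Results.}
Let $m\le\rho n$ with $\rho\ge1$ fixed, and let $H$ be the maximum expected hitting time of a single random walk. Theorem~\ref{main} shows that, on every connected regular graph and from every configuration, the maximum load is $O(\rho\log n)$ w.h.p.\ throughout any polynomial period that starts after round $H\log^{15}n$. Recall that $H=O(n)$ on expanders and $H=O(n^2)$ on all regular graphs~\cite{AF}. The order $\rho\log n$ is optimal for this class of graphs, by the lower bound of~\cite{LS} for the complete graph. The main step is an exponential tail bound for the stationary load of a bin. It holds for loads up to a small power of $n$, with constants that do not depend on the graph (Theorem~\ref{tail}).

We make no claim about the rounds before $H\log^{15}n$, even for a balanced initial configuration. We have not tried to optimize the exponents, and the proof needs $n$ to be very large.

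\medskip\noindent\textbf{Related Work.}

\smallskip\noindent-- \emph{The complete graph.} Los and Sauerwald~\cite{LS} determined the maximum load, $\Theta(\frac mn\log n)$, for $n\le m\le\mathrm{poly}(n)$. Cancrini and Posta studied propagation of chaos~\cite{CP1} and the mixing time~\cite{CP2}. Lemma~\ref{mean} adapts the quadratic potential of~\cite{LS} to graphs.

\smallskip\noindent-- \emph{Random walks on graphs.} For arbitrary regular graphs, the best published load bound that we know of is $O(\sqrt t)$ after $t$ rounds~\cite{BCNPS}, as reported in~\cite{BCNPP}. Our use of Green functions to make delayed walks meet follows the potential method of Coppersmith, Tetali and Winkler~\cite{CTW}.

\smallskip\noindent-- \emph{Particle systems.} The process is a zero-range process with parallel updates, and we use the standard basic coupling and second-class particles. Domination by a slightly denser process is the sprinkling method, which Baldasso and Teixeira~\cite{BT} applied to the continuous-time zero-range process on $\mathbb Z$. That process has product stationary measures, which are not available here. We also use Herbst's argument and Marton's coupling (see~\cite{Le}). Our final potential is a Moreau envelope, as in the theory of monotone operators and gradient flows~\cite{Br}.

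\section{Self-Stabilization on regular graphs}

The graph has vertex set $V$ and is connected and $d$-regular, with $d\ge2$ and no multiple edges. Loops are allowed and count once towards the degree, so the model of~\cite{BCNPP} is included. Let $Q^t_x$ be the load of bin $x$ at time $t$. In each round every bin draws an independent uniform neighbour, its \emph{instruction}. A non-empty bin sends a ball there, and an empty bin is \emph{idle}.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\rho,\beta\ge1$ and $n\ge n_0(\rho,\beta)$. On any connected regular graph with $n$ vertices, from any configuration of at most $\rho n$ balls, and for any $t_0\ge H\log^{15}n$,
\[
\Pb\big(Q^t_x\le C\beta\rho\log n\text{ for all $x\in V$ and }t_0\le t\le t_0+n^\beta\big)\ge1-n^{-\beta}.
\]
\end{theorem}

Let $\pi_m$ be the stationary distribution with $m$ balls. It is unique in the range we use, by Lemma~\ref{mix}.

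\begin{theorem}\label{tail}
There is an absolute constant $C$ such that, for $\rho\ge1$, $2\le m\le\rho n$ and $K_0(\rho)\le K\le n^{10^{-7}}$, every bin $o$ of every connected regular graph with $n$ vertices satisfies $\pi_m(Q_o\ge C\rho K)\le e^{-K}$.
\end{theorem}

\subsubsection*{Overview of the analysis}

In stationarity all bins are idle with the same probability $\eps(m)$. We turn this identity into a tail bound in three steps.

\smallskip\noindent\emph{i)} Suppose that one process is idle more often than another and is not denser on a coarse scale. We couple them so that the surplus balls of the first disappear quickly (Section~\ref{s:couple}).

\smallskip\noindent\emph{ii)} We apply this coupling on a decreasing sequence of time scales. It shows that an event of probability $e^{-K}$ can create an excess of only $K^{1+o(1)}$ balls over a slightly denser stationary profile (Section~\ref{s:stat}).

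\smallskip\noindent\emph{iii)} A convex potential then charges the excess to relative entropy, on all time scales at once. Step~ii) makes its error terms $o(K)$, which gives the sharp bound (Sections~\ref{s:smooth} and~\ref{s:pot}).

\subsection{On the number of idle rounds}

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. They are absolute unless we say otherwise. Let $P$ be the transition matrix of the simple random walk $(Z_k)$, with rows $P_x$. Put $L=\mathrm{Id}-P$, $\En(u,v)=\ip u{Lv}$ and $\En(u)=\En(u,u)$. Inequalities between vectors are coordinatewise, and $f(W)=\sum_{x\in W}f_x$.

Let $I^t_x$ be the number of idle rounds of $x$ before time $t$. Then
\begin{equation}\label{dec}
Q^t=Q^0+LI^t+X^t,
\end{equation}
where $X^t$ is the sum of $\one_y-P_x$ over all moves $x\to y$. Reveal the instructions one at a time. Then $\ip u{X^t}$ is a martingale with increments at most $2|u|_\infty$ and predictable variance at most $t\ip u{(\mathrm{Id}-P^2)u}\le2t\En(u)$, so Freedman's inequality applies.

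The \emph{basic coupling} gives the same instructions to several processes, and it preserves their order. An \emph{extra ball} added to a background process moves exactly when its bin is idle in the background. Given the background, it follows a simple random walk with delays. Hence
\begin{equation}\label{lip}
\text{adding initial balls with mean $f$ lowers $\E I^t$ by between $0$ and }\textstyle\sum_{k<t}P^kf .
\end{equation}

For a \emph{scale} $t\ge1$, let $G_t=(1/t+L)^{-1}$, $R_t=G_t/t$ and $g_t=7\sqrt t+2t/n$. The matrix $R_t$ is symmetric and stochastic. The following facts are justified in Appendix~\ref{a:tools}.
\begin{itemize}
\item We have $G_t(x,y)\le g_t$, $\En(G_t\one_x)\le g_t$ and $\sum_{k\le t}P^k\le4G_t$. Note that $g_t\le9\sqrt t$ for $t\le n^2$, and $g_t\le9t^{15/16}$ for $t\le n^{16}$.
\item A vector $z\ge0$ is \emph{excessive} if $(1/t+L)z\ge0$, and its \emph{mass} is $|z|_1/t$. For a walk from $x$ stopped within $t$ steps, the final value of $z$ has mean at most $3z_x$. The least excessive vector that is at least $1$ on $W$ is denoted by $\chi_W$. We have $\chi_W=G_t\nu_W\le1$ with $0\le\nu_W\le2\cdot\one_W$. Its mass $\capa W=|\nu_W|_1$ is subadditive in $W$ and at least $\En(\chi_W)$.
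\item A sequence $x_1,\dots,x_\ell$, with repetitions allowed, is \emph{spread} if $\sum_{j<i}G_t(x_j,x_i)<g_t$ for all $i$. Its subsequences are spread, and its range has capacity at least $\ell/(3g_t)$. Its \emph{potential} $\sum_iG_t\one_{x_i}/g_t$ is excessive and has $\ell^1$ norm $\ell t/g_t$. The potential of a maximal spread sequence in a set is at least $1$ on that set.
\end{itemize}

\begin{lemma}\label{mean}
From any configuration of $m\ge1$ balls,
\[
\frac{(n-2)T}{2m+n}-\frac{5mH}n\le\E I^T_x\le\frac{3nT}{2m}+\frac{5mH}n .
\]
\end{lemma}
\begin{proof}
The entries of the pseudoinverse $L^+$ are at most $H/n$ in absolute value. By~\eqref{dec}, each $\E I^T_x$ is therefore within $2mH/n$ of the average $\iota$ over all bins. Let $J=\one_{\{Q=0\}}$. Since $\ip QJ=0$, the drift of $\ip Q{L^+Q}\in[0,m^2H/n]$ is
\[
-\tfrac{2m}n|J|_1+\En(J)+\textstyle\sum_x\kappa_x(1-J_x),\qquad \kappa_x=\sum_yP_{xy}\ip{\one_y-P_x}{L^+(\one_y-P_x)}\ge0 .
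\]
Here $0\le\En(J)\le n$, and $\sum_x\kappa_x=\operatorname{tr}L^+(\mathrm{Id}-P^2)=n-2+\operatorname{tr}P$. Summing over $T$ rounds gives
\[
(n-2)(T-\iota-2mH/n)-m^2H/n\le2m\iota\le3nT+m^2H/n ,
\]
which implies the claim.
\end{proof}

The next lemma is proved in Appendix~\ref{a:conc}.

\begin{lemma}\label{conc}
Fix the initial configuration. Let $1\le T\le S$, $0<A\le S$ and $y\ge1$, and work at scale $T$. Let $Y$ be $G_TQ^k$ with $k\le S$, or the vector of idle counts in a subinterval of $[0,S]$, or a conditional expectation of the latter. For every non-empty set $W$,
\[
\Pb\big(|\ip{\nu_W}{Y-\E Y}|\ge yA\capa W\big)\le C\exp\big(-cy(A/S)^4\,T\capa W\big).
\]
\end{lemma}

Pass to a subsequence on which the deviations have the same sign. For a fixed spread sequence of length $\ell$, and in particular for a single bin, we obtain
\begin{equation}\label{spread}
\Pb\big(|Y-\E Y|>yA\text{ at all its points}\big)\le C^\ell\exp\big(-cy(A/S)^4\,\ell T/g_T\big).
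\end{equation}

\subsection{Coupling with a denser process}\label{s:couple}

Two adjacent balls that always move simultaneously may never meet. We first show that the background breaks this parity obstruction.

\begin{lemma}\label{two}
Let $x\ne y$ be adjacent, and start the background from $q$ with $q_x=0$. Let $Z$ be an independent walk from $x$, and let $\vartheta$ be the first time $k$ at which $Z_k$ or one of its neighbours is non-empty.
\begin{itemize}
\item[(a)] An extra ball at $x$ and an extra ball at $y$, each added on its own, can be coupled to coincide at time $k+2$ with probability at least $\Pb(\vartheta\le k)/(4d^4)$.
\item[(b)] Let $T\le n^{16}$ be large, and let $b=2T-\E I^{2T}_x$. Then $\Pb(\vartheta\le2T\log T)\ge b/(8T)-T^{-1/40}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $q_y>0$, the first ball jumps onto the second with probability $1/d$. Otherwise let the first ball follow $Z$. With probability $1/d$ the second jumps to $x$, and then we let it repeat the first $\vartheta$ steps of $Z$. Neither is delayed before time $\vartheta$. At that time they are at $a=Z_\vartheta$ and $a'=Z_{\vartheta-1}$, where $Z_{-1}=y$. The bin $a'$ is empty, so the second ball moves to $a$.

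If $a$ is non-empty at time $\vartheta$, the balls meet. Otherwise $a$ has a non-empty neighbour. With probability at least $1/(4d^3)$, that neighbour sends its ball to $a$, no background ball goes to $a'$, and the first ball goes to $a'$ and back. The balls then meet at $a$. (If $a=a'$, it suffices that the first ball takes the loop.)

(b) Let $\lambda=1/T$, $B^k=\one_{\{Q^k>0\}}$ and $f=\sum_{k\ge0}(1+\lambda)^{-k-1}\E B^k$. Then $f\le T$ and $f_x\ge b/8$. Since $\E Q^{k+1}=\E Q^k-L\E B^k$ and $Q^k\ge B^k$, summation by parts gives $Lf\le q-\lambda f$. Thus $Y^k=f+G_T(Q^k-q)$ satisfies $LY^k\le Q^k-\lambda Y^k$, and its drift is $R_TB^k-B^k\ge-B^k$. Hence $(1+\lambda)^{-k}Y^k(Z_k)$ is a submartingale up to time $\vartheta$.

By~\eqref{dec}, $Y^k\le T+k+G_TX^k$. Freedman's inequality gives $\E\max_{k\le2T\log T}|G_TX^k(Z_k)|\le T^{1-1/35}$. Optional stopping now yields $f_x\le T\,\Pb(\vartheta\le2T\log T)+1+T^{1-1/35}$.
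\end{proof}

\begin{lemma}\label{mix}
For $2\le m\le n^2$ the stationary distribution is unique. From any configuration, the total variation distance to it after $n^{14}$ rounds is at most $e^{-n}$.
\end{lemma}
\begin{proof}
Consider two extra balls over a background of $m-1$ balls. While $x$ is non-empty, $m-Q_x$ has non-negative drift and increases with probability at least $1/4$. So $(m-Q_x)^2$ has drift at least $1/4$, and $x$ empties in expected time at most $4n^4$.

Let the two balls move independently. While their positions $x,y$ are neither equal nor adjacent, $L^+(x,y)$ gains at least $1/n$ in expectation in each round in which one or both move. Also $|L^+(x,y)|\le n^2$. So in expected time $O(n^7)$ the balls coincide, or they are adjacent and one of their bins is empty. The same potential, applied to $Z$ and a tagged background ball, gives $\E\vartheta\le2n^3$. By Lemma~\ref{two}(a), the balls merge within $O(n^7)$ rounds with probability at least $c/n^4$. Repeat this attempt, and join any two configurations by at most $m$ changes of a single ball.
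\end{proof}

By~\eqref{dec}, the vector $x\mapsto\pi_m(Q_x=0)$ lies in the kernel of $L$, so it is a constant $\eps(m)$. The basic coupling shows that $\pi_m$ increases stochastically with $m$ and that $0\le\eps(m)-\eps(m+1)\le1/n$. Lemma~\ref{mean} gives
\begin{equation}\label{eps}
\frac{n-2}{2m+n}\le\eps(m)\le\frac{3n}{2m}.
\end{equation}
So, as $m$ ranges over $[2,n^2]$, the values $\eps(m)$ cover $[2/n,1-6/n]$ to within $1/n$.

For two coupled processes $p,p'$, place $(p-p')^+_x$ \emph{tokens} and $(p'-p)^+_x$ \emph{antitokens} at $x$. Under the basic coupling, one token leaves $x$ when $p'_x=0$, and one antitoken leaves when $p_x=0$. Tokens and antitokens that meet are removed in pairs. In other couplings we move or create tokens so that they still dominate $p-p'$, and then remove the surplus. In all our couplings, a token follows a delayed simple random walk until it is removed.

\begin{lemma}\label{epoch}
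Let $M$ be large, $M^{1000}\le T\le n^{16}$, $A=T/M^3$ and $|U|\le e^{20M}$. Let $p,p'$ be configurations and let $z$ be excessive at scale $T$. Assume that
\begin{itemize}
\item[(i)] $(1/T+L)w\ge p-p'$ for some $w$ with $|w|\le z$;
\item[(ii)] in each of $[0,T)$ and $[T,2T)$, the expected idle count of every $x\in U$ from $p$ exceeds that from $p'$ by at least $T/M-z_x$.
\end{itemize}
Mark any $N$ tokens in $\{x\in U:z_x\le10A\}$. There is a coupling over $T\lceil3\log T\rceil$ rounds in which, on average, at least $cM^{-7}N$ of them are removed or leave $U$.
\end{lemma}
\begin{proof}
First run the basic coupling for $T$ rounds. Marked tokens move first and are removed first. A token loses its mark when it leaves $W=\{x\in U:z_x\le T/(10M)\}$. Let $D$ be the expected number of marked tokens that are removed or leave $U$. At time $k$, let $E_{xy}$ be the event that $x$ holds a marked token, $p'_x=0$, $p_y=0$ and $p'_y\ge1$. Put $S_k=\sum_{x,y}P_{xy}\one_{E_{xy}}$. We claim that
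\begin{equation}\label{swap}
\frac{TN}{2M}\le2TD+\sum_{k<T}\E S_k .
\end{equation}

Write $G=G_T$ and $Y^k=w+(I-I')^k+G(X-X')^k$. By (i) and~\eqref{dec},
\[
LY^k\ge(p-p')^k-\big(z+|G(X-X')^k|\big)/T .
\]
Follow $Y^k(x)-G(x,x)$ at the position $x$ of a marked token. When the token waits, the drift is at most $0$. When it moves, the drift is
\[
-LY^k(x)+P(\one_{\{p=0\}}-\one_{\{p'=0\}})(x)+(G-PGP)(x,x).
\]
The last term is at most $1+P_{xx}$, because $G-PGP=(\mathrm{Id}+P)(\mathrm{Id}-R_T)$. The middle term is at most $\sum_yP_{xy}\one_{E_{xy}}-P_{xx}$. Since $(p-p')_x\ge1$, the drift is at most
\[
\textstyle\sum_yP_{xy}\one_{E_{xy}}+1/(10M)+|G(X-X')^k(x)|/T .
\]

By~\eqref{spread} and Freedman's inequality, the following holds on $U$ except with probability $\exp(-T^{1/25})$. The idle counts in (ii) and their conditional expectations at times $k\le T$ are within $A$ of their means, and $|G(X-X')^k|\le A$ for $k\le T$. The last estimate also holds at the destination of every instruction of a bin in $U$, since fixing one instruction changes the martingale by at most $2g_T$. The exceptions contribute less than $1/T$ per token to the expectations below.

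Stop at time $T$, at removal, or on leaving $W$. The value of $z$ at that time has mean at most $30A$. So the token enters $U\setminus W$ with probability at most $300/M^2$. Moreover $I-I'\ge-T$ always, while $(I-I')^T\ge0.9T/M-2A$ on $W$. Optional stopping, summed over the marked tokens, gives~\eqref{swap}.

\smallskip\noindent\emph{Case $d\ge100M$.} Let $\theta=1/(50M)$. Let $F_{xy}$ be the event, determined at time $k$, that a marked token leaves $x$ while an antitoken stays at $y$, or that a marked token stays at $x$ while an antitoken leaves $y$. The expected number of marked tokens removed in the next round is at least $\frac14\sum P_{xy}\one_{F_{xy}}$.

Condition on time $k-1$, and let $\mu_x$ be the fraction of neighbours of $x$ that are then non-empty in $p'$. Tokens use no instruction that $p'$ uses, and $\Pb(p'_y\ge1\text{ at time }k)\le\mu_y$ if $y$ is empty at time $k-1$. So pairs with $\mu_x,\mu_y<\theta$ contribute at most $2\theta N$ to $\E S_k$.

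For the other pairs, $E_{xy}\cap\{p'_y\ge2\}\subseteq F_{xy}$, so consider an outcome in $E_{xy}\cap\{p'_y=1\}$. If $\mu_y\ge\theta$, at least $\theta d/2$ balls of $p'$ came from neighbours of $y$ and went to neither $x$ nor $y$. Redirecting one of these instructions to $y$ gives an outcome in $F_{xy}$. If $\mu_x\ge\theta$, redirect to $x$ in the same way. This gives either $F_{xy}$ or the removal of a marked token at $x$. Each new outcome arises in at most $2d$ ways. Therefore
\[
\textstyle\sum_{k<T}\E S_k\le N+2\theta TN+CD/\theta ,
\]
and~\eqref{swap} gives $D\ge cN/M$.

\smallskip\noindent\emph{Case $d<100M$.} If $D\ge N/(8M)$ we are done. Otherwise $\E S_k\ge N/(4M)$ for some $k<T$, and we change the coupling at time $k$. The adjacent pairs satisfying $E_{xy}$ contain a matching of size at least $S_k/2$. Keep each of its pairs independently with probability $1/(10M)$, and call the kept pairs $(x_i,y_i)$.

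Consecutive configurations in the chain $p'+\sum_{j\le i}(\one_{x_j}-\one_{y_j})$ differ by an extra ball at $x_i$ or $y_i$. Their background is empty at $x_i$ and dominates $p'-\sum_j\one_{y_j}$. By (ii) and~\eqref{lip}, in this background $x_i$ is non-empty on average in at least
\[
0.9T/M-A-2T/(10M)-Cg_T\ge T/(2M)
\]
of the next $2T$ rounds. By Lemma~\ref{two}, the two extra balls merge in the remaining time with probability at least $c/(Md^4)$.

Glue these couplings along the chain. Its last configuration, together with the remaining tokens, dominates $p$, and we couple these two by the basic coupling. Each merger removes a marked token. The expected number of mergers is at least $cN/(M^3d^4)\ge cM^{-7}N$.
\end{proof}

\subsection{Analysis of the stationary process}\label{s:stat}

An \emph{observable} with \emph{weight} $w\in[0,1]^V$ is an increasing or decreasing function $F$ of the configuration with $|F(q+\one_y)-F(q)|\le w_y$. We write
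\[
F_t(q)=\E_qF(Q^t),\qquad F^*(m,a)=\max\{\E_{\pi_{m'}}F:\ 2\le m'\le n^2,\ |\eps(m')-\eps(m)|\le a\}.
\]
Fix $0<\delta\le10^{-3}$. For large $t$ put
\[
M=M_t=t^{\delta^2},\qquad S=\lceil t^{1+\delta}\rceil,\qquad T=\lfloor t/M^{10}\rfloor .
\]
Cut $[S-t,S]$ into \emph{blocks} of length $T$, discarding the remainder. Capacities are at scale $T$. The next lemma passes from horizon $S$ to the shorter horizon $t$.

\begin{lemma}\label{descent}
Let $t_0(\delta)\le t\le n^{14}$, and let $F$ have weight $w$ with $|w|_1\le e^M$. There is a set $U$ with $|U|\le e^{20M}$, depending only on $w,t,\delta$, with the following property. Let $\tilde q\ge q$ if $F$ is increasing, and $\tilde q\le q$ if $F$ is decreasing. Let $B$ consist of the bins of $U$ whose expected idle counts from $q$ and from $\tilde q$ differ by less than $T/M$ in some block. For $M\le h\le e^M$,
\[
\Pb_q\big(F_t(Q^{S-t})>F_S(\tilde q)+N\big)\le e^{-h}
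\]
holds in each of these cases:
\begin{itemize}
\item[(a)] $B=\emptyset$, $h\le t^{1/20}$ and $N=e^{-2M}$;
\item[(b)] $\Lambda\ge1$ and $N=C\Lambda M^3(ht^{6\delta}+T\capa B)+\max_k\E_q\ip{\chi_U}{(Q^k-\Lambda)^+}$, where $k$ ranges over the starting times of the blocks.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that the event has probability greater than $e^{-h}$, and condition the process from $q$ on it. We couple this process with the unconditioned process from $\tilde q$. Call $p$ the one that starts lower and $p'$ the other. It suffices to bound the expected $w$-weight of the tokens at time $S$ by $N$.

A token at $y$ has expected final weight at most $\bar w_y$, where $\bar w=\sum_{k\le S}P^kw$. Let $U_0=\{\bar w\ge e^{-10M}\}$ and $U=\{\bar w\ge e^{-16M}\}$.

\smallskip\noindent\emph{Before time $S-t$.} Couple the instructions maximally, one at a time. Tokens follow the unconditioned instructions. At each disagreement, create a token at both destinations. The conditioned instructions have total relative entropy at most $h$. By~\eqref{ent} and Cauchy--Schwarz, tokens created outside $U_0$ have expected final weight at most
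\[
C\Big(hS\sum_{y\notin U_0}\bar w_y^2\Big)^{1/2}+Che^{-10M}\le e^{-3M}.
\]
The number of tokens created in $U_0$ is at most the number of instructions pointing into $U_0$. By Chernoff's bound, its $L^2$ norm is at most $C(S|U_0|+h)\le e^{13M}$. Call these tokens \emph{active} until they leave $U$. Those that leave $U$ have expected final weight at most $e^{-3M}$.

\smallskip\noindent\emph{After time $S-t$.} Both processes now have their usual transitions. We apply Lemma~\ref{epoch}, with $A=T/M^3$, in at least $M^9$ consecutive epochs. At the start $k$ of an epoch, define for each process the vector
\[
\Delta=|G_T(Q^k-\E Q^k)|+\sum_{\text{next two blocks}}\big|\E[I(\text{block})\mid Q^k]-\E I(\text{block})\big| ,
\]
where the expectations refer to its unconditioned law. By~\eqref{spread}, a fixed spread sequence of length $\ell$ lies in $\{\Delta>2^jA\}$ with probability at most $\exp(h-2^j\ell\,t^{-5\delta}T/g_T)$ in our coupling. Here $T/g_T\ge t^{1/17}$.

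Let $\zeta=e^{-200M}$, and fix any set $\hat U$ with $|\hat U|\le e^{300M}$. By a union bound, with probability at least $1-\zeta/2$, every spread sequence in $\hat U\cap\{\Delta>2^jA\}$ has length less than $2^{-j}ht^{6\delta}g_T/T$, for all $j\ge0$. Then at most $ht^{6\delta}$ bins of $\hat U$ have $\Delta>A$. Take a maximal sequence at each of the $O(M)$ non-empty levels, and add their potentials with coefficients $2^{j+1}A$. This gives an excessive $z^1$ of mass at most $ht^{6\delta}$ with $\Delta\le A+z^1$ on $\hat U$. In case (a) all these sequences are empty, so $z^1=0$.

Fewer than $e^{203M}$ bins have $\Pb(\Delta_y>A)>\zeta$, since a set $\hat U$ of that many such bins would contradict the count above. We now let $\hat U$ consist of these bins and $U$. The excessive vector $z^2=2G_T(\Delta\one_{\{\Delta>A\}\setminus\hat U})$ satisfies $\Delta\le A+z^2$ outside $\hat U$. By~\eqref{spread}, each $\Delta_y$ has $L^2$ norm at most $e^{2M}$, so $\E z^2\le2T\sqrt\zeta\,e^{2M}$.

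Thus, except with probability $e^{-40M}$, the vector $z^1$ exists and $z^2\le1$ on $U$, for both processes. On this event, conditions (i) and (ii) of Lemma~\ref{epoch} hold with
\[
z=T\chi_B+\sum_{\text{both processes}}(A+z^1+z^2).
\]
For (i), use the vector $G_T(p-\E p)-G_T(p'-\E p')$ and the inequality $\E p\le\E p'$ between unconditioned means.

Mark the active tokens outside $B^*=\{x\in U:z_x>10A\}$. In case (a), $B^*$ is empty. In general $A\capa B^*\le ht^{6\delta}+T\capa B$, and the number of tokens in $B^*$ is at most
\[
\ip{\chi_{B^*}}{p}\le\ip{\chi_{B^*}}{\E p}+\ip{\nu_{B^*}}{A+z^1}
\le(\Lambda T+A)\capa B^*+\E_q\ip{\chi_U}{(Q^k-\Lambda)^+}+ht^{6\delta}.
\]
The exceptional event accounts for at most $e^{13M}e^{-20M}$ active tokens on average. So in each epoch the expected number of active tokens in excess of these bounds shrinks by a factor $1-cM^{-7}$. After $M^9$ epochs the excess is at most $e^{13M-cM^2}$. Adding the contributions proves both cases.
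\end{proof}

\begin{lemma}\label{forget}
Let $\delta=10^{-3}$, $t_0\le t\le n^{16}$ and $\eps(m)\in[20/M,1-20/M]$. Every observable with $|w|_1\le e^M$ satisfies
\[
\pi_m\big(F_t>F^*(m,10/M)+e^{-M}\big)\le e^{-M}.
\]
\end{lemma}
\begin{proof}
We use downward induction on $t$. For $t\ge n^{14}$ the claim follows from Lemma~\ref{mix}. For smaller $t$, choose $\tilde m$ with $|\eps(\tilde m)-\eps(m)|$ within $1/n$ of $6/M$. Take $\tilde m>m$ if $F$ is increasing, and $\tilde m<m$ otherwise. Draw an ordered pair $q\sim\pi_m$, $\tilde q\sim\pi_{\tilde m}$.

For $k\in[S-t,S]$ we have $k>t$, and $M_k/M\to\infty$ as $t\to\infty$. Apply the induction hypothesis at these times to $\pm\one_{\{Q_x=0\}}$, for all $x\in U$ and for both $m$ and $\tilde m$. It shows that $B=\emptyset$ except with probability $e^{-2M}$. Apply it also to $F_S(\tilde q)$. Lemma~\ref{descent}(a) with $h=2M$ completes the induction.
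\end{proof}

Let $\bar Q^m$ be the mean of $\pi_m$.

\begin{corollary}\label{lln}
Let $\gamma=10^{-6}/3$, $a>0$, $\eps(m)\in[a,1-a]$ and $t_0(a)\le t\le n^2$. Fix a bin $x$ and $m_\pm$ with $\eps(m_+)+t^{-\gamma}\le\eps(m)\le\eps(m_-)-t^{-\gamma}$. For $q\sim\pi_m$, each of the following holds except with probability $\exp(-t^\gamma)$:
\begin{itemize}
\item[(a)] $|\E_qI^t_x-\eps(m)t|\le t^{1-\gamma}$;
\item[(b)] $q_x\le t$;
\item[(c)] $R_t\bar Q^{m_-}(x)-t^{-\gamma}\le R_tq(x)\le R_t\bar Q^{m_+}(x)+t^{-\gamma}$.
\end{itemize}
In particular, each moment of $q_x$ is bounded in terms of $a$ and its order.
\end{corollary}
\begin{proof}
For (a), apply Lemma~\ref{forget} to $\pm\one_{\{Q_x=0\}}$ at all times in $[\sqrt t,t]$. For (b), run the stationary process for $\lfloor t/3\rfloor$ rounds. By the same argument and~\eqref{spread}, $x$ is idle at some time, with the required probability. Its final load is then at most the number of instructions pointing to $x$, and Chernoff's bound applies. For (c), apply Lemma~\ref{forget} to $F=\pm R_tQ(x)$ at time $k=\lfloor\sqrt t\rfloor$. By~\eqref{dec}, $|F_k-F|\le k/t$.
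\end{proof}

A second pass through the scales gives a large deviation bound that is sharp up to a small power.

\begin{lemma}\label{near}
Fix $a,\kappa>0$. Let $h_0(a,\kappa)\le h\le n^{10^{-6}}$, $h^{1/300}\le t\le h$ and $\eps(m)\in[2a,1-2a]$. Every observable with $|w|_1\le h^3$ satisfies $\pi_m(F_t>F^*(m,a)+h^{1+\kappa})\le e^{-h}$.
\end{lemma}
\begin{proof}
Take $\delta$ small and put $t_*=h^{2\cdot10^6}$. For $h^{1/300}\le t\le t_*^2$, let $i$ be the least non-negative integer with $t^{(1+\delta/2)^i}\ge t_*$. Then $i\le C/\delta$. We prove by induction on $i$ that
\[
\pi_m\big(F_t>F^*(m,10/M)+N_i\big)\le h^{Ci}e^{-2h},\qquad N_i=h^{1+C\delta+Ci\delta^2},
\]
whenever $|w|_1\le e^M$ and $\eps(m)\in[a+10/M,1-a-10/M]$. For small $\delta$ this implies the lemma. The case $i=0$ follows from Lemma~\ref{forget}.

For $i\ge1$, choose $\tilde m,q,\tilde q$ as in the proof of Lemma~\ref{forget}. Let $\eps_1>\eps_2$ be the two idle probabilities, let $\Lambda=M^{2/\gamma}$, and consider the functions
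\[
\tfrac14\max_{W\subseteq U}\ip{\nu_W}{(\eps_1-\tfrac1M)T-\E_pI^T},\quad
\tfrac14\max_{W\subseteq U}\ip{\nu_W}{\E_pI^T-(\eps_2+\tfrac1M)T},\quad
\ip{\chi_U}{(p-\Lambda)^+}
\]
of a configuration $p$. By~\eqref{lip}, they are observables with weight $\chi_U$, and $|\chi_U|_1\le e^{21M}$. We use the first for the lower process, the second for the upper one, and the third for the process from $q$.

Let $k$ be the start of a block. By Corollary~\ref{lln}(a,b), the stationary means of these observables are at most $1$ for all idle probabilities within $10/M_k$ of the relevant one. The induction hypothesis therefore bounds their expectations at time $k$, given $q$ and $\tilde q$, by $1+N_{i-1}$. This holds for all blocks, outside an event of probability at most $h^{Ci}e^{-2h}/2$.

For each bin of $B$, in some block, the lower process has expected idle count below $(\eps_1-2/M)T$ or the upper one has it above $(\eps_2+2/M)T$. Taking $W$ to be the set of such bins for each block gives $T\capa B\le CM^{11}N_{i-1}$. Now apply Lemma~\ref{descent}(b) with $2h$ in place of $h$, and the induction hypothesis for $F_S(\tilde q)$. Since $M\le h^{C\delta^2}$ and $t^{6\delta}\le h^{C\delta}$, the claim follows.
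\end{proof}

\subsection{Smoothed configurations}\label{s:smooth}

By monotonicity it suffices to prove Theorem~\ref{tail} for $\rho\ge2$ and $m=\lceil\rho n\rceil$. Then $\eps(m)\in[1/(3\rho),3/4]$ by~\eqref{eps}. In this section and the next, constants may depend on $\rho$. Put
\[
\sigma=\lceil K^{1/100}\rceil,\qquad\Lambda=\sigma^2,\qquad\eta=\sigma^{-\gamma/2},\qquad N=K/\sqrt\eta,\qquad\eps_0=\eps(m)/2 ,
\]
and let $\bar u$ be the largest multiple of $\eta$ that is at most $\eps_0/2$.

For a multiple $u$ of $\eta$ in $[-\eta,\bar u+\eta]$, choose $m(u)$ with $|\eps(m(u))-(\eps_0-u)|\le1/n$, and let $b(u)=R_\sigma\bar Q^{m(u)}$. Interpolate linearly, and define the \emph{profile}
\[
q_x(u)=b_x(u)+\eta(1+u)\le C .
\]
It increases in $u$ with slope at least $\eta$. For a vector $u$, let $q(u)$ have coordinates $q_x(u_x)$.

We split a configuration $p$ into heaps $r=(p-\Lambda)^+$ and a smoothed part $a=R_\sigma\min(p,\Lambda)$, and set
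\begin{equation}\label{tilde}
\tilde p=r+a=p-LG_\sigma\min(p,\Lambda),\qquad\xi=(\tilde p-b(0)-\eta/2)^+ .
\end{equation}
Call $x$ \emph{crowded} if $R_\sigma p(x)>b_x(0)+\eta/2$. If $r_x>0$, then $a_x\ge\Lambda/(\sigma+1)>q_x(\bar u)+1$. So $r\le\xi$, and the \emph{excess} $\xi$ vanishes at uncrowded bins.

\begin{lemma}\label{apriori}
Let $\log|\hat U|\le\eta^{-2}$ and $p\sim\pi_m$. Except with probability $e^{-2K}$, we have $\xi(\hat U)\le N$, and at most $N/\eta$ bins of $\hat U$ are crowded.
\end{lemma}
\begin{proof}
Let $w\ge0$, $R_\sigma w\le1$ and $|w|_1\le K^3$. The observable $F(p)=\ip w{(R_\sigma p-b(0)-\eta/4)^+}$ has weight $R_\sigma w$. Corollary~\ref{lln} gives $F^*(m,\eps_0/4)\le1$. Put $y=(R_\sigma p-b(0)-\eta/3)^+$ and $t=\lfloor\sqrt\sigma\rfloor$. By~\eqref{dec} and Jensen's inequality, $F_t(p)\ge\ip wy$. So Lemma~\ref{near} gives, except with probability $e^{-3K}$,
\begin{equation}\label{wy}
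\ip wy\le N_0:=2(3K)^{1+\gamma/500}=o(N).
\end{equation}

Work at scale $\sigma$, and let $\ell_*=\lceil20N_0g_\sigma/(\sigma\eta)\rceil\le K^{1-1/250}$. For a spread sequence with range $W$, let $\chi$ be the minimum of $1$ and its potential. This vector is excessive. By a union bound, we may assume~\eqref{wy} for $w=\sigma\nu_W$, $w=\chi$ and $w=(\mathrm{Id}+\sigma L)\chi$, for all spread sequences in $\hat U$ of length at most $\ell_*$.

Let $y_0\ge\eta/6$. The first choice of $w$ shows that every spread sequence in $\hat U\cap\{y\ge y_0\}$ has length at most $3N_0g_\sigma/(\sigma y_0)<\ell_*$. A maximal one has $\chi=1$ on that set and $|\chi|_1\le3N_0/y_0$.

With $y_0=\eta/6$, this bounds the number of crowded bins, and the second choice of $w$ bounds the sum of $y$ over them by $N_0$. With $y_0=1/2$, the set contains all heaps in $\hat U$, and the third choice gives $r(\hat U)\le\ip\chi p=\ip w{R_\sigma p}\le CN_0$. Since $\xi\le y+r$, the lemma follows.
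\end{proof}

For real vectors $r,a\ge0$, consider the random configuration that has, independently at each bin $x$, $\lfloor r_x\rfloor$ balls, one more with probability $r_x-\lfloor r_x\rfloor$, and a Poisson number with mean $a_x$. Let $\II(r;a)$ be its vector of expected idle counts over $\tau$ rounds. Its mean after these rounds is $r+a+L\II(r;a)$.

\begin{lemma}\label{response}
Let $K^{2/5}/2\le\tau\le K^2$.
\begin{itemize}
\item[(a)] If $r,a$ are obtained from $p$ as above, then $|\II(p;0)-\II(r;a)|\le\eta\tau$.
\item[(b)] Let $r,a,a'\ge0$, $f=r+a-a'$ and $z=\II(r;a)-\II(0;a')$. If $|f|_1,|r|_1\le2N$, then $\En(z)\le C\tau N$ and $\ip fz+\frac12\En(z)\le\eta\tau N$.
\item[(c)] For $u\in[0,\bar u]^V$ we have $\II(0;q(u))=\tau(\eps_0-u)+e^1+e^2$, where $|e^1|\le C\eta\tau$, $|e^2|\le\tau$ and $|e^2|_1\le C\tau^2\En(u)/\eta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Given a background trajectory, let $\mathsf D(x,y)$ be the expected number of departures from $x$ of an extra ball started at $y$. For any $f$ we have $\mathsf Df=z^\tau$, where $z^0=0$, and $j^k=z^{k+1}-z^k$ equals $f-Lz^k$ on the idle bins and $0$ elsewhere. Unfolding this recursion gives
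\begin{equation}\label{back}
\mathsf Df(x)=\E_x\textstyle\sum_{k<\vartheta}f(Z_k)\quad\text{for some stopping time }\vartheta\le\tau .
\end{equation}
Summing $|j^k|_2^2=\ip{f-Lz^k}{j^k}$ and using convexity gives
\begin{equation}\label{coer}
\ip f{\mathsf Df}=\tfrac12\En(z^\tau)+\tfrac12\sum_k\ip{j^k}{(\mathrm{Id}+P)j^k}\ge\tfrac12(1-\tfrac1\tau)\En(\mathsf Df)+\tfrac1\tau|\mathsf Df|_2^2 .
\end{equation}

We interpolate between two random configurations with a parameter $\theta\in[0,1]$. Poisson means change linearly. A non-Poisson ball that is to be added with probability $\alpha$ is present with probability $\theta\alpha$. By differentiation, the derivative of the expected idle counts is $-\E\,\mathsf D(f+\zeta)$. Here $f$ is the difference of the two mean configurations. Each ball to be added contributes to $\zeta$, at its bin, the centred variable $\alpha\one_{\{\text{absent}\}}/(1-\theta\alpha)-\alpha$. These variables are independent, with variances at most $\alpha/(1-\theta)$.

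(a) Keep $r$ fixed and add the balls $\min(p,\Lambda)$. Here $f=LG_\sigma\min(p,\Lambda)$, so $|\mathsf Df|\le\sigma\Lambda$ by~\eqref{back}. The sum of $\zeta(Z_k)$ over $\ell$ consecutive steps of an independent walk has second moment at most $C\Lambda\ell g_\ell/(1-\theta)$, and $\ell g_\ell\le9\ell^{3/2}$. By a dyadic decomposition, the largest absolute partial sum has mean at most $C\sqrt{\Lambda/(1-\theta)}\,\tau^{3/4}$. By~\eqref{back} and integration over $\theta$, the total change is at most $\sigma\Lambda+C\sqrt\Lambda\,\tau^{3/4}\le\eta\tau$.

(b) The basic coupling gives $|Lz|_1\le CN$, and $|z|\le\tau$. This proves the first bound. For the second, let $y=\mathsf D(f+\zeta)$ and $\alpha_0=\tau^{-1/4}$. Then
\[
\ip\zeta y\le\tfrac{\alpha_0}2\big(\En(y)+|y|_2^2/\tau\big)+\tfrac1{2\alpha_0}\ip\zeta{G_\tau\zeta}.
\]
With~\eqref{coer}, this gives $\E[-\ip fy+(\frac12-\alpha_0)\En(y)]\le g_\tau N/(\alpha_0(1-\theta))$. Integrate over $\theta\le1-K^{-10}$ and use Jensen's inequality. By~\eqref{lip}, the remaining values of $\theta$ change $z$ by at most $C\tau NK^{-10}$ in $\ell^1$. Hence $\ip fz+\frac12\En(z)\le C\tau^{3/4}N\log K\le\eta\tau N$.

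(c) First let $u$ be a constant multiple of $\eta$. Draw $p\sim\pi_{m(u+\eta)}$ and split it into $r,a$. Corollary~\ref{lln} gives $\E(q(u)-a)^+\le C\eta$. By~\eqref{lip} and (a),
\[
\II(0;q(u))\ge\E\,\II(p;0)-C\eta\tau\ge\tau(\eps_0-u)-C\eta\tau .
\]
The upper bound follows in the same way from $\pi_{m(u-\eta)}$, for which $\E[r+(a-q(u))^+]\le C\eta$. Monotonicity extends both bounds to all constant $u$.

For general $u$ and a bin $x$, compare with the constants $u_x\pm\eta$, clipped to $[0,\bar u]$. By~\eqref{lip}, the additional error is at most $C\sum_{k<\tau}\Pb_x(|u(Z_k)-u_x|>\eta)$. Sum over $x$, using $\sum_x\E_x(u(Z_k)-u_x)^2\le2k\En(u)$.
\end{proof}

\subsection{The potential: Proof of Theorem~\ref{tail}}\label{s:pot}

Run the stationary process in \emph{steps}, controlled by a counter $s$ that starts at $K^5$. A step lasts $\tau=\lfloor s^{2/5}\rfloor$ rounds and lowers $s$ by $\tau$. We stop as soon as $s\le2K$. The sum of $\tau/s$ over all steps is $O(\log K)$.

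Suppose that the final load of $o$ is at least $C_*\rho K$ with probability greater than $e^{-K}$. From now on we condition on this event. Let $h_i$ be the relative entropy of the $i$th instruction, given the past, with respect to the uniform law. Then $\E\sum_ih_i\le K$. We call an error term \emph{negligible} if the expected sum of its absolute values over all steps is $O(1)$.

\paragraph{Localization.}
At scale $K^{10}$, let $U_j=\{\chi_{\{o\}}\ge K^{-100j}\}$ for $0\le j\le J+1$, where $J=\lceil1/\eta\rceil$. Then $\log|U_{J+1}|=O(\eta^{-1}\log K)$. Since $\chi_{\{x\}}\le\chi_{\{o\}}/\chi_{\{o\}}(x)$,
\begin{equation}\label{far}
G_{K^{10}}(x,y)\le K^{-90}\qquad(x\in U_j,\ y\notin U_{j+1}).
\end{equation}

In a step that starts from $p$, call a bin \emph{deviant} if its idle count differs from $\II(p;0)$ by more than $\eta\tau$. Fix a set $\hat U$ with $\log|\hat U|\le\eta^{-2}$, and let $D$ count its deviant bins. If a maximal spread sequence of such bins, at scale $\tau$, has length $\ell$, then $D\le\ell\tau/g_\tau$. So~\eqref{spread} and a union bound give $\E_p\exp(c\eta^4D)\le1+K^{-10}$ for the unconditioned process. By the entropy inequality, in the conditioned process
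\begin{equation}\label{dev}
\E\textstyle\sum_{\text{steps}}D\le C\eta^{-4}K .
\end{equation}

Let $\zeta=\exp(-\eta^{-3/2})$. Consider the bins that, with probability greater than $\zeta$, are deviant in some step or crowded at an endpoint of some step. There are fewer than $\zeta^{-2}$ of them. Indeed, in a set of $\lceil\zeta^{-2}\rceil$ bins the expected number that are ever deviant or crowded is at most $K^7$, by~\eqref{dev} and Lemma~\ref{apriori}.

Let $\hat U$ consist of these bins and $U_{J+1}$. Corollary~\ref{lln}(b) gives $\E\xi_y^2\le K^C$ even after conditioning, so $\E\xi_y\le K^C\sqrt\zeta$ for $y\notin\hat U$. Let $\mathcal G$ be the event that $\xi(\hat U)\le N$ at the endpoints of all steps. By Lemma~\ref{apriori}, $\Pb(\mathcal G)\ge1/2$. The pathwise estimates below are made on $\mathcal G$.

\paragraph{The potential and its maximizer.}
Fix $j\in\{1,\dots,J\}$, let $U=U_j$, and put $\partial=\xi(U_{j+1}\setminus U_{j-1})$. Define
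\[
\Phi=\max_{0\le u\le\bar u\one_U}\Big\{\ip u{\tilde p}-\sum_x\int_0^{u_x}q_x(y)\,dy-\frac s2\En(u)\Big\}.
\]
Let $u$ be the maximizer, $W$ its support, $f=sLu$ and $\lambda=(\tilde p-q(u)-f)\one_U$. By optimality, $\lambda_x>0$ only where $u_x=\bar u$, and $\lambda_x<0$ only where $u_x=0$. Thus $f\le\xi-\eta/2$ on $W$. Also $f\le0$ outside $W$, $f\ge0$ where $u=\bar u$, and $f(V)=0$. It follows that
\begin{equation}\label{opt}
|W|\le2N/\eta,\qquad|f|_1\le2N,\qquad\En(u)\le2N/s,\qquad f\ge-q(u)\text{ on }U .
\end{equation}

On $W$ we have $(K^{-10}+L)(su)\le\xi$. By the maximum principle, for $x\notin W$, the value $-f_x=sPu(x)$ is at most $\sum_{y\in W}\xi_y\varpi_y(x)$. Here $\varpi_y$ is the exit distribution from $W$ of the walk from $y$, discounted at scale $K^{10}$. It has total mass at most $1$, and $\varpi_y(x)\le2G_{K^{10}}(y,x)$. By~\eqref{far}, the sources $y\in U_{j-1}$ contribute less than $\eta/2$ at each $x\notin U$. Hence
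\begin{equation}\label{export}
\textstyle\sum_{x\notin U}(-f_x-\eta/2)^+\le\partial .
\end{equation}

Consider one step. Primes denote values at its end, $I$ and $X$ are its increments in~\eqref{dec}, and $v=u'-u$. We collect errors in
\[
\mathcal R=\frac\tau s(\eta N+\partial+\partial')+\frac{\tau^2D}{\eta s},
\]
and omit negligible terms. Expand the concave objective around $u$. By~\eqref{tilde} and $\sigma\Lambda\le\eta\tau$,
\begin{equation}\label{step}
\Phi'-\Phi\le\ip v\lambda-\frac s2\En(v)-\frac\eta2|v|_2^2+\frac\tau2\En(u')+\ip{Lu'}I+\ip{u'}X+C\mathcal R .
\end{equation}

\paragraph{Replacing the idle counts by their means.}
Non-deviant bins contribute at most $2\eta\tau N/s$ to $\ip{Lu'}{I-\II(p;0)}$. Deviant bins outside $\hat U$ contribute at most $\tau|U|\zeta$ on average, which is negligible. Let $Y$ be the restriction of $I-\II(p;0)$ to the deviant bins of $\hat U$.

A bin with $f_x>2\tau$ has $p_x\ge\tau$, so it is never idle and is not deviant. By~\eqref{opt} and~\eqref{export}, $\ip{Lu}Y\le\tau(2\tau D+\partial)/s$. Also $\En(v,Y)\le\eta s\En(v)+\tau^2D/(\eta s)$. With Lemma~\ref{response}(a), we get
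\begin{equation}\label{e1}
\ip{Lu'}I\le\ip{Lu'}{\II(r;a)}+\eta s\En(v)+C\mathcal R .
\end{equation}

\paragraph{Removing the constraints.}
Let $f^*=f$ on $U$ and $f^*=\max(f,-\eta/2)$ elsewhere. Then $q(u)+f^*\ge0$. Change $(r;a)$ into a pair $(r^*;a^*)$ with sum $q(u)+f^*$. Take removals from $r$ first, and make additions to $a$. Then $r^*\le\xi\one_W$, and $a^*\le\Lambda$ on $W$.

First make the removals outside $U$. They are at most $\xi$, so they raise $\II$ by at most $\min(\tau,\sum_{k<\tau}P^k(\xi\one_{V\setminus U}))$. We test this against the negative part of $Lu'$. By~\eqref{opt} and~\eqref{export} for $u'$, removals in $U_{j+1}$ cost at most $C\tau(\partial+\partial')/s$. Since $(Lu')^-\le P\one_{W'}$, the other removals cost at most
\[
\textstyle4\sum_{x\in W'}\sum_{y\notin U_{j+1}}G_\tau(x,y)\xi_y .
\]
This is negligible, by~\eqref{far} inside $\hat U$ and by the bound on $\E\xi_y$ outside it.

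The remaining changes remove mass $|\lambda^+|_1$ and otherwise add mass. By the basic coupling, they lower the mean of $\ip{u'}{Q^\tau}$ by at most $\bar u|\lambda^+|_1=\ip u\lambda$. They lower the mean of $\ip{u'}{Q^0}$ by exactly $\ip{u'}\lambda$. Therefore
\begin{equation}\label{e2}
\ip v\lambda+\ip{Lu'}{\II(r;a)}\le\ip{Lu'}{\II(r^*;a^*)}+C\mathcal R .
\end{equation}

\paragraph{The negative drift.}
Let $z=\II(r^*;a^*)-\II(0;q(u))$. By Lemma~\ref{response}(c),
\[
\II(r^*;a^*)=\tau(\eps_0-u)+y,\qquad y=z+e^1+e^2,\qquad|y|\le\tau,\qquad|e^2|_1\le\eta^2N .
\]
Put $f^\circ=\min(f^*,2\tau)$. At a bin with $f^*>2\tau$, lowering $r^*$ by $f^*-f^\circ$ leaves at least $\tau$ balls. So this change does not affect the idle counts, and $y\le0$ at such bins. Apply Lemma~\ref{response}(b) to $f^\circ$, and use~\eqref{export}:
\[
s\En(u,y)=\ip fy\le\ip{f^\circ}y+\tau\partial\le-\tfrac12\En(z)+Cs\mathcal R .
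\]
Next, $\En(v,e^1)\le C\mathcal R$ by~\eqref{opt}, and $\En(v,e^2)\le\eta s\En(v)+\tau|e^2|_1/(\eta s)$. Since $\En(z)\le C\tau N$, we also have
\[
\En(v,z)\le(\tfrac12-3\eta)s\En(v)+\En(z)/(2s)+C\mathcal R .
\]
Finally, $\En(u',u)\ge\frac34\En(u')-\En(v)$ and $\tau\le\eta s$. The terms in $\En(z)$ cancel, and we obtain
\begin{equation}\label{e3}
\ip{Lu'}{\II(r^*;a^*)}\le-\tfrac34\tau\En(u')+(\tfrac12-\eta)s\En(v)+C\mathcal R .
\end{equation}

\paragraph{The noise.}
Let instruction $i$ belong to a non-empty bin $x$, with conditional law $\mu$ and value $\omega$. Put $\alpha_y=\min(1,2P_{xy}/\mu_y)$. Split its contribution $\one_\omega-P_x$ to $X$ into three parts: $(1-\alpha_\omega)(\one_\omega-P_x)$, the conditional mean of $\alpha_\omega(\one_\omega-P_x)$, and a martingale difference. Summing gives $X=X_1+X_2+X_3$. By~\eqref{ent} and Cauchy--Schwarz, with an absolute constant $C_0$ and sums over the instructions of the step,
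\[
\E|X_1|_1\le C_0\E\textstyle\sum h_i,\qquad\ip{u'}{X_2}\le\frac\tau4\En(u')+C_0\sum h_i .
\]

The predictable variance of $\ip w{X_3}$ is at most $4\tau\En(w)$. Let $G=G_{s^{0.7}}$. Each coordinate of $GX_3$ has predictable variance $O(s^{0.75})$ and increments $O(s^{0.35})$. By Freedman's inequality, its expected excess over $s^{0.38}$ in absolute value is at most $\exp(-cs^{0.01})$. Since $|Lv|_1+|v|_1\le3|U|$, these excesses are negligible. The support of $v$ has size at most $4N/\eta$, so
\[
\ip v{X_3}=\ip{Lv+s^{-0.7}v}{GX_3}\le s^{0.38}\frac{4N}s+\frac\eta2|v|_2^2+\frac{2N}{\eta^2}s^{-0.64}\le\frac\eta2|v|_2^2+C\mathcal R .
\]

\paragraph{Summing over the steps.}
Insert~\eqref{e1}--\eqref{e3} and the noise bounds into~\eqref{step}. The terms in $\En(v)$, $\En(u')$ and $|v|_2^2$ cancel, leaving
\[
\Phi'-\Phi\le C\mathcal R+C_0\textstyle\sum h_i+|X_1|_1+\ip u{X_3}.
\]
Stop the sum of the terms $\ip u{X_3}$ at the first step that begins with $\xi(\hat U)>N$. It is a martingale of variance $O(N\log K)=o(K^2)$. On $\mathcal G$, the average of $\partial$ over $j$ is at most $2\eta N$. By~\eqref{dev}, for some $j$,
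\[
\E\big[\one_{\mathcal G}\textstyle\sum_{\text{steps}}\mathcal R\big]\le C\eta N\log K+C\eta^{-5}K^{4/5}=o(K).
\]
Initially $s=K^5$ and $\Phi\le\ip{\xi\one_U}{G_{s/\eta}(\xi\one_U)}/(2s)\le1$. So at the end $\E[\Phi\one_{\mathcal G}]\le(2C_0+1)K$, provided $K\ge K_0(\rho)$.

On the other hand, the choice $u=\bar u\one_o$ shows that at the end $\Phi\ge\bar u(C_*\rho K-\Lambda-C)-K$. Since $\bar u\ge1/(13\rho)$ and $\Pb(\mathcal G)\ge1/2$, this is a contradiction for a large absolute constant $C_*$. \qed

\subsection{Arbitrary initial configurations: Proof of Theorem~\ref{main}}

By monotonicity, assume that $\rho\ge2$ and that our process $p$ has $m=\lceil\rho n\rceil$ balls. Let $p'$ be stationary with $10m$ balls. Use Lemma~\ref{epoch} with $U=V$, $M=\lceil\log n\rceil$, $T=M^4\lceil H\rceil$ and the constant vector $z=22mH/n\le A$. For every pair of configurations, (i) holds with $w=L^+(p-p')+11mH/n\ge0$, and (ii) follows from Lemma~\ref{mean}. So all tokens can be marked in every epoch.

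After $M^9$ epochs, which last at most $H\log^{15}n$ rounds, the expected number of tokens is at most $m\exp(-cM^2)=n^{-\omega(1)}$. If none is left, the basic coupling keeps $p\le p'$ forever. Apply Theorem~\ref{tail} to $p'$, with $11\rho$ in place of $\rho$ and $K=(2\beta+2)\log n$. A union bound over bins and rounds completes the proof. \qed

\section{Parallel Resource Assignment}

As in~\cite{BCNPP}, the balls can represent tasks that must each visit every node, when a node forwards at most one task per round.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let the bins be FIFO queues. From any fixed round $t_0\ge H\log^{15}n$, every ball visits every bin within $O(\rho H\log^2n)$ further rounds, w.h.p.
\end{corollary}
\begin{proof}
By Theorem~\ref{main}, each ball moves at least once in every $O(\rho\log n)$ rounds of this period, w.h.p. Its successive positions form a simple random walk, which misses a given bin for $k\lceil2H\rceil$ steps with probability at most $2^{-k}$. Take $k=O(\log n)$ and a union bound over balls and bins.
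\end{proof}

\section{Conclusions and Open Questions}

With linearly many balls, the process reaches and keeps logarithmic maximum load on every connected regular graph. Three questions remain. Does the bound already hold during the first $H\log^{15}n$ rounds when each bin starts with one ball? Can the convergence time be reduced to $O(H)$, which would match~\cite{BCNPP} on the complete graph? Does the bound $O(\frac mn\log n)$ of~\cite{LS} extend to all regular graphs when $m/n$ grows polynomially?

\appendix
\section{Useful inequalities}\label{a:tools}

\paragraph{Freedman's inequality~\cite{Fr}.} A martingale started at $0$, with increments bounded by $b$ and predictable variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2by))$.

\paragraph{Entropy.} Conditioning on an event of probability at least $e^{-h}$ gives relative entropy at most $h$, and relative entropy obeys the chain rule. The entropy inequality states that $\E_\mu Y\le\mathrm{Ent}(\mu|\pi)+\log\E_\pi e^Y$. The terms $h_y=\mu_y\log(\mu_y/\pi_y)-\mu_y+\pi_y$ sum to $\mathrm{Ent}(\mu|\pi)$. By elementary calculus,
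\begin{equation}\label{ent}
h_y\ge c\min\big\{(\mu_y-\pi_y)^2/\pi_y,\ |\mu_y-\pi_y|\big\}.
\end{equation}

\paragraph{Hitting times.} The quantity $nL^+(x,x)$ is the mean hitting time of $x$ from a uniform start, and $n-1\le H\le n^3$~\cite{AF}. Since $L^+$ is positive semidefinite, $|L^+(x,y)|\le H/n$.

\paragraph{Green functions.} We have $G_t=\sum_k(1+1/t)^{-k-1}P^k$. For excessive $z$, the process $(1+1/t)^{-k}z(Z_k)$ is a supermartingale. Also $\chi_W(x)=\E_x(1+1/t)^{-\vartheta}$, where $\vartheta$ is the hitting time of $W$. These give the stated properties of excessive vectors. The resolvent identity gives $G_S\nu\le(S/T)|G_T\nu|_\infty$ for $\nu\ge0$ and $S\ge T$.

Let $u=G_t\one_x$ and $g=u_x=\max u$. Then $\En(u)\le g$, and $W=\{u\ge g/2\}$ has size at most $2t/g$. If $W=V$, then $g\le2t/n$. Otherwise assume $g\ge4$. Since $Lu(x)\le1$, at least half of the neighbours of $x$ lie in $W$, so $d\le2|W|$. Take a shortest path $x_0,\dots,x_\ell$ from $x$ to $V\setminus W$. The neighbourhoods of $x_0,x_3,\dots$, up to index $\ell-2$, are disjoint subsets of $W$. So $d\ell\le5|W|$. Now $g\ge\En(u)\ge g^2/(4d\ell)$ gives $g^2\le40t$. In all cases $g\le g_t$.

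Finally, let $\mu$ be the counting measure of a spread sequence of length $\ell$ and range $W$. Then $\ip\mu{G_t\mu}\le3\ell g_t$. By Cauchy--Schwarz, $\ell^2=\ip\mu{G_t\nu_W}^2\le3\ell g_t\capa W$.

\section{Proof of Lemma~\ref{conc}}\label{a:conc}

Let $\nu\ge0$, $G_S\nu\le1$, $k\le S$ and $0<\alpha\le1$. We show that $F=\ip\nu{I^k}$ satisfies
\begin{equation}\label{lap}
\E\exp(\theta_0|F-\E F|)\le2\exp(\theta_0\alpha S|\nu|_1),\qquad\theta_0=c\alpha^3 .
\end{equation}
This implies the lemma. Indeed,
\[
\ip{\nu_W}{G_T(Q^k-\E Q^k)}=\ip{\nu_W-\chi_W/T}{I^k-\E I^k}+\ip{\chi_W}{X^k}.
\]
Apply~\eqref{lap} to $\nu=T\nu_W/S$ and $\nu=\chi_W/S$, with $\alpha=A/(8S)$, and apply Freedman's inequality to the last term. Idle counts in an interval are differences of two vectors $I^k$. By Jensen's inequality, \eqref{lap} passes to conditional expectations.

\paragraph{Killing a few balls.} Kill each moving ball independently with probability $r=c_0\alpha/S$, and let $\hat F$ be the value of $F$ in this process. Killed balls act as extra balls. So $\hat F-F\ge0$ is dominated by a sum of independent terms, one for each bin $x$ and round. Each term equals $\Sigma=\sum_{i\le S}\nu(Z_i)$ with probability $r$, for a walk from $x$, and is $0$ otherwise.

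We have $\E_x\Sigma\le4$ for all $x$. The Markov property gives $\E_xe^{\Sigma/8}-1\le\frac18\E_x\Sigma\cdot\max_y\E_ye^{\Sigma/8}$, so the maximum is at most $2$ (Khas'minskii's argument). Hence
\begin{equation}\label{kill}
\E\exp\big((\hat F-F)/8\big)\le\exp(CrS^2|\nu|_1).
\end{equation}

\paragraph{An energy bound.} Let $|\theta|\le c_1\alpha$, with $c_1$ small in terms of $c_0$. Condition on the trajectory of the killed process, and add an extra ball at $y$ at time $j$, also subject to killing. Let $1-\psi_j(y)$ be the expected factor by which it changes $e^{\theta\hat F}$. Then $\psi_k=0$ and $|\psi_j|\le1/2$. At non-empty bins $\psi_j=\psi_{j+1}$, and at idle bins
\[
D\psi_j=f+P\psi_{j+1},\qquad D=\operatorname{diag}\frac{e^{\theta\nu}}{1-r},\qquad f=\frac{e^{\theta\nu}-1}{1-r}.
\]

The row sums of $G_{1/r}\operatorname{diag}\nu$ are at most $1/(rS)$. So $\operatorname{diag}\nu\preceq(r+L)/(rS)$ as quadratic forms, and $D-P\succeq(r+L)/2$. Taking absolute values of test vectors shows that $D+P\succeq0$ as well.

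Write $\|\psi\|^2=\ip\psi{(D-P)\psi}$ and $\Omega(\psi)=\|\psi-(D-P)^{-1}f\|^2$. When the update above changes any vector by $y$, it lowers $\Omega$ by $\ip y{(D+P)y}\ge0$. Hence $\Omega(\psi_j)\le\Omega(0)$ and $\|\psi_j\|^2\le4\Omega(0)$. Moreover $\Omega(0)\le C\theta^2|\nu|_1/\alpha$.

\paragraph{Herbst's argument.} Tilt the law by $e^{\theta\hat F}$, and reveal the instructions in order, with killing as an additional outcome. Consider the instruction of a non-empty bin $x$ in round $j$. Let $\phi$ be the tilted conditional mean of $\psi_{j+1}$ just before it is revealed. Let $\phi^\dagger$ be the same mean given that the ball is killed.

The tilted law of the instruction has density proportional to $1-\phi^\dagger(y)$ at a neighbour $y$, and to $1$ at killing. So its relative entropy is at most $C\Gamma_x(\phi^\dagger)$, where
\[
\Gamma_x(\psi)=\operatorname{Var}_{P_x}\psi+rP(\psi^2)(x),\qquad\textstyle\sum_x\Gamma_x(\psi)\le4\|\psi\|^2 .
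\]
Also $\Gamma_x(\phi^\dagger)\le2\Gamma_x(\phi)+8\|\phi^\dagger-\phi\|^2$. By Jensen's inequality, the terms $\Gamma_x(\phi)$ have total tilted mean at most $16S\,\Omega(0)$.

Killing has tilted probability at least $cr$. So revealing the instruction raises the tilted mean of $\Omega(\phi)$ by at least $cr$ times that of $\|\phi^\dagger-\phi\|^2$. Passing from one round to the next cannot lower $\Omega(\phi)$, because the update is affine and is determined by the current configuration. As $0\le\Omega(\phi)\le\Omega(0)$, the terms $\|\phi^\dagger-\phi\|^2$ have total mean at most $C\Omega(0)/r$.

The tilted law therefore has relative entropy at most $C\theta^2S|\nu|_1/\alpha^2$. This entropy equals $\theta^2\frac d{d\theta}(\theta^{-1}\log\E e^{\theta\hat F})$. Integrating gives
\[
\log\E e^{\theta(\hat F-\E\hat F)}\le C\theta^2S|\nu|_1/\alpha^2 .
\]
Combine this with~\eqref{kill} by Cauchy--Schwarz. Choosing first $c_0$ and then $c$ small gives~\eqref{lap}. \qed

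\end{document}
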